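# A minimum discrepancy test of dimension with many Fourier moments and weak directions under the linearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weng and Yin (2022) showed that the minimum discrepancy statistic based on $m$ Fourier frequencies and $p$ predictors is asymptotically chi-squared. Their theorem fixes $p$, $m$, and the distribution, and requires a target matrix of rank exactly $d$ and an invertible limiting covariance. We construct a debiased inner product matrix for which the same critical value controls the asymptotic level without these requirements. We assume a fixed $d$, the linearity condition, and a condition on moments and dimension. For sub-Gaussian predictors and well-conditioned moments, the last condition allows $pm\log^3 n=o(n)$. Under further conditions on eigenvalues, signal strength, and the ratio $p/m$, we obtain an exact chi-squared approximation, consistency, and a power guarantee. For fixed $p$ and $m$, we also prove that the original test is valid uniformly in the signal strength, under linearity and uniform moment and eigenvalue bounds. This can fail when only the rank hypothesis is assumed.

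*Key words and phrases:* Diverging dimension; Fourier transform; Minimum discrepancy; Sufficient dimension reduction; Weak identification.

## 1. Introduction

A regression with many predictors is easier to study when a few linear combinations of them carry all the information on the response. For $\mathbf Y\in\mathbb R^q$ and $\mathbf X\in\mathbb R^p$, sufficient dimension reduction (Li, 1991) seeks $\beta\in\mathbb R^{p\times d}$ such that $\mathbf Y\perp\!\!\!\perp\mathbf X\mid\beta^T\mathbf X$. The smallest such $d$ is the structural dimension, and it is usually chosen by a sequence of tests.

Cook and Ni (2005) based estimation and testing on an optimally weighted quadratic discrepancy. Weng and Yin (2022) replaced their slices with a Fourier transform (FT) of the response, obtaining the FT inverse regression estimator (FT-IRE). Theorem 2 of that paper gives efficiency, consistency, and the limit $\chi^2_{(p-d)(2m-d)}$ for the minimized discrepancy. The argument, which rests on Shapiro (1986), concerns one fixed distribution. It does not apply when the frequencies miss a direction or capture it only weakly, when the moments are linearly dependent, or when $p$ and $m$ grow.

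Weak directions have been studied for other rank tests. If the covariance of the estimated matrix is a Kronecker product, the usual chi-squared distribution remains an upper bound (Schott, 1984; Cragg and Donald, 1993; Guggenberger et al., 2012). Guggenberger, Kleibergen, and Mavroeidis (2024) allow an approximate Kronecker product, and switch to another test outside that class. Chen and Fang (2019) show that common rank tests can over-reject at a deficient rank, and propose bootstrap critical values. Inoue, Jordà, and Kuersteiner (2025) state a uniform size result for a heteroskedastic subset Anderson–Rubin test, under regularity conditions of their own. All of these results fix the number of moments.

Optimally weighted tests with a slowly growing number of moments were developed by Donald, Imbens, and Newey (2003) and Newey and Windmeijer (2009). Inverting a sample covariance limits that growth. Even for $N$-dimensional normal data, Hotelling's statistic has null mean $N(n-1)/(n-N-2)$. Its bias is therefore as large as its standard deviation once $N$ is of order $n^{2/3}$.

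This paper strengthens the chi-squared assertion of Weng and Yin's Theorem 2 in three ways. First, under linearity, their critical value needs neither a coverage condition nor any signal strength, and no constant variance or Kronecker condition takes their place. Second, with a new inner product matrix and sufficiently light tails, the number of moments may be within a logarithmic factor of $n$. We know of no earlier chi-squared calibration of the fully weighted rank statistic in this range. Third, the moments may be linearly dependent. For a fixed distribution, a finite moment of any order above two suffices.

Section 2 constructs the statistic and states the main results. Section 3 treats the FT-IRE itself and gives a counterexample. Section 4 contains a discussion. The proofs follow in the Supplementary Material.

## 2. Debiased Minimum Discrepancy with an FT

### 2.1 FT via a Moment Matrix

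Regard $\boldsymbol\omega_1,\ldots,\boldsymbol\omega_m$ as given, and let $\mathbf f\in\mathbb R^{2m}$ collect the variables $\cos(\boldsymbol\omega_j^T\mathbf Y)$ and $\sin(\boldsymbol\omega_j^T\mathbf Y)$. We assume that $\Sigma=\mathrm{Cov}(\mathbf X)$ is invertible, and write $\mathbf Z=\Sigma^{-1/2}(\mathbf X-\mathrm E\mathbf X)$. The target of the FT-IRE is $\xi=\Sigma^{-1}\mathrm{Cov}(\mathbf X,\mathbf f)$. Throughout, $d$ is fixed, $0\le d<\min(p,2m)$, and
$$r=(p-d)(2m-d),\qquad N=(p+1)(2m+1).$$
Thus $r\le N\le(d+2)^2r$.

Our null hypothesis is the following.

**(L)** For some $\beta\in\mathbb R^{p\times d}$ of rank $d$, $\mathrm E(\mathbf X\mid\mathbf Y,\beta^T\mathbf X)$ is an affine function of $\beta^T\mathbf X$.

Condition (L) holds if the structural dimension is $d$ and the usual linearity condition is satisfied. For elliptical predictors, it holds whenever the structural dimension is at most $d$. It implies $\mathrm{rank}(\xi)\le d$, and it allows any smaller rank.

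To avoid estimating means, we add an intercept on each side. Define
$$g=\begin{pmatrix}1\\ \mathbf X\end{pmatrix}(1,\mathbf f^T),\qquad M=\mathrm Eg,\qquad \Psi=\mathrm E\{\mathrm{vec}(g)\mathrm{vec}(g)^T\}.$$
The Schur complement of the first entry of $M$ is $\mathrm{Cov}(\mathbf X,\mathbf f)$, so $\mathrm{rank}(M)=1+\mathrm{rank}(\xi)$. For a matrix $B$ of the same size as $M$, put $|B|^2=\mathrm{vec}(B)^T\Psi^+\mathrm{vec}(B)$, where $+$ denotes the Moore–Penrose inverse.

### 2.2 The Choice of the Inner Product Matrix

Let $J=\lceil\log n\rceil$. From the $n$ observations, set aside $J+1$ blocks of size $n_1$, where $(J+1)n_1\le n/2$. Let $\hat\Psi_0,\ldots,\hat\Psi_J$ be the block averages of $\mathrm{vec}(g)\mathrm{vec}(g)^T$. Define
$$V_0=\hat\Psi_0^+,\qquad V_j=V_0+(I-V_0\hat\Psi_j)V_{j-1},\qquad V=\tfrac12(V_J+V_J^T).\tag{2.1}$$
If $V$ is not positive definite on $\mathrm{Span}(\hat\Psi_0)$, replace it with $V_0$.

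Recursion (2.1) evaluates a Neumann series with a fresh block in each factor, so its bias decreases geometrically. It is a preconditioned form of the inverse estimator of Agarwal, Bullins, and Hazan (2017). Related expansions underlie the higher-order bias corrections of Robins et al. (2008).

Let $\bar M$ be the average of $g$ over the remaining $n_2$ observations, which we call the main sample. The test statistic is
$$T_d=n_2\min\big\{\mathrm{vec}(\bar M-B)^TV\mathrm{vec}(\bar M-B):\ \mathrm{rank}(B)\le d+1,\ \mathrm{vec}(B)\in\mathrm{Span}(\hat\Psi_0)\big\}.\tag{2.2}$$
The second constraint is void when $\hat\Psi_0$ is invertible. Let $\hat M$ be a minimizer, and let $\hat K$ be the Schur complement of its first entry. We take $\hat\beta$ to be a basis of $\mathrm{Span}(\hat\Sigma^{-1}\hat K)$, where $\hat\Sigma$ is computed from the main sample.

### 2.3 Validity of the Chi-Squared Critical Value

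In the rest of Section 2, the distribution, the frequencies, and $p$, $q$, and $m$ may all depend on $n$. For $s=s_n>2$, define
$$\zeta_s=(\mathrm E|g|^s)^{1/s},\qquad \delta_n=\frac{n^{2/s}\zeta_s^2\log n}{n_1}.$$

**Theorem 1.** *Let the observations be independent copies of $(\mathbf Y,\mathbf X)$. If (L) holds, $N\le n$, and $\delta_n\to0$, then*
$$\sup_{x\in\mathbb R}\big\{\Pr(T_d>x)-\Pr(\chi^2_r>x)\big\}\to0 .$$

Because the sequence of distributions is arbitrary, the conclusion is uniform over any class on which $\delta_n\to0$ uniformly. The singular values of $\xi$ play no role, and $\Psi$ may be singular. In particular, sequential testing at level $\alpha$ selects a dimension greater than $d$ with probability at most $\alpha+o(1)$, uniformly over such a class.

To interpret $\delta_n$, take $n_1\asymp n/\log n$. Let $\Psi_{\rm st}$ be the matrix $\Psi$ computed after standardizing both $\mathbf X$ and $\mathbf f$. Suppose the smallest eigenvalues of $\mathrm{Cov}(\mathbf f)$ and $\Psi_{\rm st}$ are bounded away from zero. Since $\|\mathbf f\|^2=m$, we have $|g|^2\le Cm(1+\|\mathbf Z\|^2)$. This gives the following sufficient conditions, with $s=\log n$ in the first two rows.

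| Coordinates of $\mathbf Z$ | Sufficient condition |
|---|---|
| Uniformly bounded | $pm\log^2n=o(n)$ |
| Uniformly sub-Gaussian | $pm\log^3n=o(n)$ |
| Bounded moments of a fixed order $s>2$ | $pm\log^2n=o(n^{1-2/s})$ |

The condition on $\mathrm{Cov}(\mathbf f)$ holds, for example, if $q=1$, $\omega_j=j$, and $Y$ has a density bounded below on an interval of length $2\pi$. For $N>n$, a sample second moment matrix cannot be inverted at all.

The proof fits $d+1$ rows of $\bar M$ exactly, in a suitable basis, and conditions on them. Conditioning of this kind is known from the Kronecker case (Schott, 1984; Guggenberger et al., 2012). The observation here is that (L) supplies the required orthogonality even when the conditional variance of $\mathbf X$ is not constant.

### 2.4 Estimation, Exact Approximation, and Power

The next result does not use (L). Put $\ell_n=(p+m)\log n$. Let $\rho$ be the $d$th canonical correlation between $\mathbf X$ and $\mathbf f$, with $\rho=1$ if $d=0$. When $\mathrm{rank}(\xi)=d$, let $\mathcal T$ be the tangent space at $M$ of the matrices of rank $d+1$, and let $P$ be the projection onto $\mathcal T$ that is orthogonal for $|\cdot|$.

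**Theorem 2.** *Let the observations be independent copies of $(\mathbf Y,\mathbf X)$. Suppose that $\delta_n\to0$, that $\mathrm{Cov}(\mathbf f)$ is invertible, and that the eigenvalues of $\Psi_{\rm st}$ are bounded away from zero and infinity.*

1. *If $\mathrm{rank}(\xi)\le d$, then $|\hat M-M|^2=O_P(\ell_n/n)$. If also $\mathrm{rank}(\xi)=d\ge1$ and $n\rho^2/\ell_n\to\infty$, then the largest principal angle between $\mathrm{Span}(\hat\beta)$ and $\mathrm{Span}(\xi)$, in the $\Sigma$ inner product, tends to zero in probability.*

2. *If $\mathrm{rank}(\xi)=d$, $\ell_n^3=o(n\rho^2pm)$, and $\delta_n(p+m)=o(\sqrt{pm})$, then*
$$\sup_x\big|\Pr(T_d>x)-\Pr(\chi^2_r>x)\big|\to0,\qquad n\,|\hat M-M-P(\bar M-M)|^2=o_P(\sqrt N).$$

3. *Let $\Delta=\min\{|M-B|:\mathrm{rank}(B)\le d+1\}$. If $n\Delta^2/\ell_n\to\infty$, then the test that compares $T_d$ with $\chi^2_r$ at a fixed level has power tending to one.*

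When $p\asymp m$, the conditions of part 2 reduce to $\mathrm{rank}(\xi)=d$ and $n\rho^2\gg p\log^3n$. The expansion in part 2 says that $\hat M$ agrees to first order with the linearized fit that uses the true weight.

Consider also a fixed distribution that satisfies the assumptions of both part 2 and Weng and Yin's theorem, and let $Jn_1=o(n)$. Let $H_1$ and $H_2$ be bases of the left and right null spaces of $\mathrm{Cov}(\mathbf X,\mathbf f)$. Up to $o_P(1)$, both test statistics equal the squared norm of the standardized sum of $H_1^T(\mathbf X-\mathrm E\mathbf X)(\mathbf f-\mathrm E\mathbf f)^TH_2$. The two tests then have the same power against contiguous alternatives.

## 3. The FT-IRE with Weak Directions

### 3.1 Uniform Validity

For fixed $p$ and $m$, the original statistic needs no modification. Let $\boldsymbol\epsilon$ be the population residual from the least squares regression of $\mathbf f$ on $(1,\mathbf X)$. Let $\hat\xi$, $\hat\Sigma$, and $\hat{\boldsymbol\epsilon}_i$ be the full-sample coefficient matrix, covariance matrix, and residuals. The FT-IRE statistic with the sandwich covariance estimate is
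$$n\hat F_d=n\min_{\mathrm{rank}(B)\le d}\mathrm{vec}(\hat\xi-B)^T\hat\Gamma^{-1}\mathrm{vec}(\hat\xi-B),$$
where
$$\hat\Gamma=\frac1n\sum_{i=1}^n\hat{\boldsymbol\epsilon}_i\hat{\boldsymbol\epsilon}_i^T\otimes\hat\Sigma^{-1}(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})^T\hat\Sigma^{-1}.$$

**Theorem 3.** *Fix $p$ and $m$. Let $\mathcal P$ be a family of distributions that satisfy (L) and have invertible $\mathrm{Cov}(\boldsymbol\epsilon)$, and put $\mathbf e=\mathrm{Cov}(\boldsymbol\epsilon)^{-1/2}\boldsymbol\epsilon$. Suppose that, over $\mathcal P$, the variable $\|\mathbf Z\|^4+\|\mathbf e\|^4$ is uniformly integrable and the smallest eigenvalue of $\mathrm E(\mathbf e\mathbf e^T\otimes\mathbf Z\mathbf Z^T)$ is bounded away from zero. Then, under independent sampling,*
$$\sup_{\mathcal P}\,\sup_x\big\{\Pr(n\hat F_d>x)-\Pr(\chi^2_r>x)\big\}\to0 .$$

If $\mathcal P$ contains a distribution with $\mathrm{rank}(\xi)=d$, Weng and Yin's theorem shows that this bound is attained. The asymptotic size is then exactly the nominal level.

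### 3.2 The Role of Condition (L)

The pointwise chi-squared limit requires only $\mathrm{rank}(\xi)=d$. The uniform statement requires more.

**Proposition 1.** *Let $p=3$, $q=1$, $m=2$, and $d=1$, so that $r=6$, and let $\omega_1/\omega_2$ be irrational. Fix $x>0$ and $\eta>0$. There is a sequence of distributions with $\mathrm{rank}(\xi)=1$, satisfying every assumption of Theorem 3 except (L), along which*
$$\liminf_{n\to\infty}\Pr(n\hat F_1>x)\ge\tfrac12\Pr(\chi_6^2>x)+\tfrac12\Pr(\chi^2_7>x)-\eta .$$

At the nominal level $0.05$, the bound is approximately $0.066-\eta$.

## 4. Discussion

In inverse regression, the linearity condition is normally used to place $\mathrm{Span}(\xi)$ inside the central subspace. Theorems 1 and 3 show that it also protects the test of dimension from weak and missing directions. The proofs of Theorems 1–3 use no property of sines and cosines, so they also apply to slice indicators and other response features that meet the stated conditions.

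Several limitations remain.

- We do not lower the asymptotic variance of the FT-IRE. The expansion in Theorem 2 concerns $M$, not $\xi$.
- The test may be conservative outside the conditions of Theorem 2(2).
- When $m$ grows, the size of $\zeta_s$ depends on the frequencies. We have not evaluated it for the normal sampling scheme of Weng and Yin.
- As in their theorem, the statistics are defined by global minima.

Our results are asymptotic, and the choice of $n_1$ in small samples requires further study.

## Supplementary Material

### S1. Notation and Tools

Constants $C$ may depend on $d$ and on any assumed eigenvalue bounds. For matrices and operators, $\|\cdot\|$ is the operator norm.

Let $\mathcal H=\{B:\mathrm{vec}(B)\in\mathrm{Span}(\Psi)\}$, with the inner product $\langle\cdot,\cdot\rangle$ of $|\cdot|$. We write $*$ for adjoints, and $yy^*$ for the operator $z\mapsto\langle y,z\rangle y$. Then $g\in\mathcal H$ almost surely, $\mathrm Egg^*=I$, and $1\le\mathrm E|g|^2\le N$.

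In Sections S1–S4, operators are written in an orthonormal basis of $\mathcal H$. If $\mathrm{Span}(\hat\Psi_0)=\mathrm{Span}(\Psi)$, then in this basis $\hat\Psi_j$ is the block average of $gg^*$, $V_0=\hat\Psi_0^{-1}$, and (2.1) keeps its form. Moreover, $T_d$ is the minimum of $n_2\langle\bar M-B,V(\bar M-B)\rangle$ over $B\in\mathcal H$ of rank at most $d+1$.

We use three published results.

**(F1)** (Tropp, 2012, Theorem 1.6.) Let $Y_i$ be independent centered $k_1\times k_2$ matrices with $\|Y_i\|\le L$. If $\|\sum\mathrm EY_iY_i^T\|$ and $\|\sum\mathrm EY_i^TY_i\|$ are at most $\sigma^2$, then
$$\Pr\Big(\Big\|\sum Y_i\Big\|\ge x\Big)\le(k_1+k_2)\exp\{-x^2/(2\sigma^2+2Lx/3)\}.$$

**(F2)** (Anthony and Bartlett, 1999, Theorem 8.3.) If $\pi(z,\cdot)$ is a polynomial on $\mathbb R^k$ of degree at most $D$ for each $z$, then the sets $\{z:\pi(z,\theta)>0\}$ form a class of VC dimension at most $2k\log_2(12D)$.

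**(F3)** (van der Vaart and Wellner, 1996, Theorem 2.6.7, with Chernozhukov, Chetverikov, and Kato, 2014, Corollary 5.1.) Consider a pointwise measurable class of functions whose subgraphs have VC dimension at most $k\ge1$. Suppose $|\phi|\le L$ and $\mathrm E\phi^2\le\sigma^2\le L^2$ throughout the class. Then the averages $\bar\phi$ over $n$ independent copies satisfy
$$\mathrm E\sup_\phi|\bar\phi-\mathrm E\phi|\le C\Big\{\sigma\sqrt{k\log(eL/\sigma)/n}+Lk\log(eL/\sigma)/n\Big\}.$$

**Truncation.** Choose $\gamma_n\to\infty$ so slowly that $\varepsilon^2=\gamma_n^2\delta_n\to0$. For Theorem 2(2), require also that $\varepsilon^2(p+m)=o(\sqrt N)$. Put $b=\gamma_nn^{1/s}\zeta_s$ and $\tau=\mathrm E\{|g|^21(|g|>b)\}$. Markov's inequality and $n_1\le n/\log n$ give, for large $n$,
$$\frac{b^2\log n}{n_1}=\varepsilon^2,\qquad\frac{b^2\log^2n}{n}\le\varepsilon^2,\qquad n\Pr(|g|>b)\le\gamma_n^{-2},\qquad\tau\le\varepsilon^2.\tag{S.1}$$
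Suppose $A_i$ are i.i.d. operators on $\mathcal H$ with $0\preceq A_i\preceq b^2I$ and $\mathrm EA_i\preceq I$. By (F1) and $N\le n$, an average $\bar A$ of at least $n_1$ of them satisfies
$$\Pr(\|\bar A-\mathrm E\bar A\|>4\varepsilon)\le2n^{-3}.\tag{S.2}$$

In the main sample, let $y_i\in\mathcal H$ be a fixed function of the $i$th observation with $|y_i|\le|g_i|$. Let $\mathcal F_i$ be generated by a fixed, possibly constant, function of that observation. Define
$$a_i=n_2^{-1/2}\big[y_i1(|y_i|\le b)-\mathrm E\{y_i1(|y_i|\le b)\mid\mathcal F_i\}\big].\tag{S.3}$$
Then $|a_i|\le2b/\sqrt{n_2}\to0$. The discarded parts are independent and centered, so
$$\mathrm E\Big|n_2^{-1/2}\sum\{y_i-\mathrm E(y_i\mid\mathcal F_i)\}-\sum a_i\Big|^2\le\tau .\tag{S.4}$$
Both sums have norm $O_P(\sqrt N)$. Exchanging one for the other therefore changes any quadratic form of bounded operator norm by $o_P(\sqrt N)$.

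Suppose in addition that $\mathrm E(y_i\mid\mathcal F_i)=0$ and that $\mathrm Ey_iy_i^*=\Pi_0$ is a projection. Then $A_i=n_2\mathrm E(a_ia_i^*\mid\mathcal F_i)$ satisfies
$$\mathrm{tr}A_i\le b^2,\qquad\mathrm EA_i\preceq\Pi_0,\qquad\mathrm{tr}(\Pi_0-\mathrm EA_i)\le2\tau .\tag{S.5}$$
Indeed, $\Pi_0-\mathrm EA_i$ is the sum of the second moment operators of $y_i1(|y_i|>b)$ and of its conditional mean.

Finally, let $v$ be a sum of independent centered vectors, each either normal or bounded by one in norm, with $\mathrm Evv^*\preceq2I$. Expanding the fourth moment gives
$$\mathrm E\langle v,z\rangle^4\le14|z|^4\quad\text{for every }z.\tag{S.6}$$

### S2. Two Lemmas

**Lemma 1.** *Suppose $N\le n$ and $\delta_n\to0$. With probability tending to one, $\hat\Psi_0$ is invertible on $\mathcal H$ and $\|V-I\|\le C\varepsilon$. If $v\in\mathcal H$ is independent of the blocks and satisfies (S.6), then $\langle v,Vv\rangle=|v|^2+o_P(\sqrt N)$.*

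*Proof.* By (S.1), we may replace $g$ with $g'=g1(|g|\le b)$ in every block. Put $\Psi'=\mathrm Eg'g'^*$ and $D_j=\hat\Psi_j-\Psi'$. The operator $I-\Psi'$ is positive semidefinite and has trace $\tau$.

Let $\mathcal G_j$ be the event that $\|D_l\|\le4\varepsilon$ for all $l\le j$. By (S.2), $\Pr(\mathcal G_J)\to1$. On $\mathcal G_j$, the norms $\|V_0-I\|$ and $\|I-V_0\hat\Psi_l\|$, for $l\le j$, are at most $C\varepsilon$. For large $n$, induction in (2.1) gives $\|V_l\|\le2$. Hence $\|V_l-I\|\le C\varepsilon$ for $l\le j$, with $C$ independent of $l$. This proves the first assertion.

Let $H=I-V_0\Psi'$, so that $\|H\|\le1/3$ on $\mathcal G_0$ for large $n$. Subtracting $\Psi'^{-1}=V_0+H\Psi'^{-1}$ from $V_j=V_0+HV_{j-1}-V_0D_jV_{j-1}$, and iterating, we obtain
$$V_J-I=(\Psi'^{-1}-I)+H^J(V_0-\Psi'^{-1})-\sum_{j=1}^JH^{J-j}V_0D_jV_{j-1}.$$
By (S.6), $\mathrm Evv^*\preceq CI$. The first term is positive semidefinite with trace at most $2\tau$, so its quadratic form at $v$ is $o_P(1)$. On $\mathcal G_0$, the second term has norm at most $C\varepsilon3^{-J}\le C\varepsilon/n$, so its quadratic form is also $o_P(1)$.

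For the sum, set
$$\kappa_j=1(\mathcal G_{j-1})\langle v,H^{J-j}V_0D_jV_{j-1}v\rangle .$$
These are martingale differences for the filtration generated by $v$ and the successive blocks. With $g'$ denoting an independent copy,
$$\mathrm E\kappa_j^2\le n_1^{-1}\mathrm E\big\{1(\mathcal G_{j-1})\langle v,H^{J-j}V_0g'\rangle^2\langle v,V_{j-1}^*g'\rangle^2\big\}.$$
Integrate first over $v$, using the Cauchy–Schwarz inequality and (S.6). This gives
$$\mathrm E\kappa_j^2\le C9^{-(J-j)}\,\mathrm E|g'|^4/n_1\le C9^{-(J-j)}Nb^2/n_1 .$$
Thus $\mathrm E(\sum\kappa_j)^2\le CN\varepsilon^2$. Since $\langle v,Vv\rangle=\langle v,V_Jv\rangle$, the proof is complete. $\square$

The next lemma uses Lindeberg's replacement method for multilinear forms, as in Rotar' (1979).

**Lemma 2.** *Let $0<\eta\le1$, and let $\Pi$ be an orthogonal projection of rank $r'\le r$. Let $a_i$ be independent centered vectors in its range, with $|a_i|\le\eta$. Suppose that $\Omega=\sum\mathrm Ea_ia_i^*$ satisfies $\|\Omega-\Pi\|\le\eta$ and $|\mathrm{tr}(\Omega-\Pi)|\le\eta\sqrt r$. Then, for $v=\sum a_i$ and every $\psi\in C^3(\mathbb R)$,*
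$$\big|\mathrm E\psi(|v|^2/\sqrt r)-\mathrm E\psi(\chi^2_{r'}/\sqrt r)\big|\le C\eta\,(\|\psi'\|_\infty+\|\psi'''\|_\infty).$$

*Proof.* Let $a_i'$ be independent centered normal vectors with the same covariances as the $a_i$. Both $\sum|a_i|^2$ and $\sum|a_i'|^2$ have mean $\mathrm{tr}\,\Omega\le2r$ and variance at most $2\eta^2\mathrm{tr}\,\Omega$. We may therefore replace these diagonal sums with $\mathrm{tr}\,\Omega$, at a cost of $C\eta\|\psi'\|_\infty$.

In $\sum_{i\ne j}\langle a_i,a_j\rangle$, replace $a_i$ with $a_i'$ one index at a time. The part involving $a_i$ is $2\langle a_i,v_{-i}\rangle$, where the hybrid sum $v_{-i}$ is independent of $(a_i,a_i')$ and satisfies (S.6). The Taylor terms of orders one and two have equal expectations. The total error is at most
$$C\|\psi'''\|_\infty r^{-3/2}\sum(\mathrm E|a_i|^3+\mathrm E|a_i'|^3)\le C\|\psi'''\|_\infty r^{-3/2}\eta\,\mathrm{tr}\,\Omega\le C\eta\|\psi'''\|_\infty .$$

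Finally, $|\sum a_i'|^2$ is distributed as $\langle G,\Omega G\rangle$ for a standard normal $G$. Also, $\mathrm E|\langle G,(\Omega-\Pi)G\rangle|\le\eta\sqrt r+\eta\sqrt{2r}$. $\square$

The density of $\chi_r^2$ is at most $C/\sqrt r$ for $r\ge2$, and $\chi_1^2$ has a continuous distribution. Therefore
$$\sup_{r\ge1}\sup_x\Pr(|\chi^2_r-x|\le t\sqrt r)\to0\quad\text{as }t\downarrow0.\tag{S.7}$$

### S3. Proof of Theorem 1

**Step 1: an orthogonal decomposition.** Write the conditional mean in (L) as $\mathbf c+\Theta\beta^T\mathbf X$. Multiplying by $\beta^T$ shows that $\beta^T\mathbf c=0$ and $\beta^T\Theta=I_d$. Let
$$g^U=\mathrm E(g\mid\mathbf Y,\beta^T\mathbf X),\qquad g^W=g-g^U.$$
The columns of $g^U$ lie in $\{(t,t\mathbf c+\Theta u):t\in\mathbb R,u\in\mathbb R^d\}$, which has dimension $d+1$. The columns of $g^W$ lie in $\mathcal W=\{(0,w):\beta^Tw=0\}$, which has dimension $p-d$. These two spaces intersect only at zero.

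The cross moments of $g^U$ and $g^W$ vanish. Hence both lie in $\mathcal H$ almost surely, and their second moment operators satisfy $\Pi_U+\Pi_W=I$. The operators commute, so the range of their product lies in both of their ranges. The product is therefore zero, and $\Pi_U$ and $\Pi_W$ are complementary orthogonal projections. In particular, $|g^W|\le|g|$. Let $\mathcal H_W$ be the range of $\Pi_W$.

**Step 2: a feasible matrix.** For a $(2m+1)\times(d+1)$ matrix $R$ with orthonormal columns, let $P_R$ be the orthogonal projection onto $\{B\in\mathcal H_W:B=BRR^T\}$. Among all matrices with columns in $\mathcal W$, the equation $B=BRR^T$ defines a subspace of dimension $(p-d)(d+1)$ and codimension $r$. Thus
$$\mathrm{rank}(P_R)\le(d+1)p,\qquad\mathrm{rank}(\Pi_W-P_R)\le r .$$

Let $\mathcal F_i=\sigma(\mathbf y_i,\beta^T\mathbf x_i)$, and let $\mathcal F$ be generated by these fields over the main sample. The main-sample average $\bar g^U$ is $\mathcal F$-measurable and has rank at most $d+1$. By Gram–Schmidt, choose an $\mathcal F$-measurable $\hat R$ with $\bar g^U=\bar g^U\hat R\hat R^T$.

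The matrix $B=\bar g^U+P_{\hat R}\bar g^W$ lies in $\mathcal H$ and satisfies $B=B\hat R\hat R^T$, so its rank is at most $d+1$. With $\Pi=\Pi_W-P_{\hat R}$, we obtain, with probability tending to one,
$$T_d\le n_2\langle\Pi\bar g^W,V\Pi\bar g^W\rangle .\tag{S.8}$$

**Step 3: the conditional covariance.** Apply (S.3) to $y_i=g_i^W$, and let $\bar A$ be the average of the operators in (S.5). By (S.2), $\|\bar A-\Pi_W\|=o_P(1)$. Since $\mathrm{Var}(\mathrm{tr}\bar A)\le b^2N/n_2$, we also have $\mathrm{tr}(\bar A-\Pi_W)=o_P(\sqrt N)$.

The matrices $\hat R$ and $\bar A$ are dependent, so we need the uniform bound
$$\sup_R|\mathrm{tr}\{P_R(\bar A-\Pi_W)\}|=o_P(\sqrt N).\tag{S.9}$$
If $p\le2m$, the left side is at most $(d+1)p\|\bar A-\Pi_W\|$, and $p\le\sqrt N$. This proves (S.9) in that case.

Suppose that $p>2m$. For $\theta=(\lambda,R)$, with $\lambda\in\mathbb R$ and $R$ unrestricted, let $L_\theta$ be the map $B\mapsto\lambda B(I-RR^T)$ on $\mathcal H_W$. Give its target the Frobenius inner product, and define
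$$Q_\theta=(I+L_\theta^*L_\theta)^{-1},\qquad\phi_\theta(A)=\mathrm{tr}(Q_\theta A).$$
Multiplying by $\det(I+L_\theta^*L_\theta)>0$ turns $\phi_\theta(A)>y$ into a polynomial inequality in $\theta$ of degree at most $6N$. There are $O(m)$ parameters. By (F2), the subgraphs have VC dimension $O(m\log n)$.

Restrict the class to $\mathrm{tr}\,Q_\theta\le(d+2)p$. It is pointwise measurable by continuity in $\theta$. Every $P_R$ is a limit of operators in the restricted class, obtained as $\lambda\to\infty$. By (S.5),
$$0\le\phi_\theta(A_i)\le b^2,\qquad\mathrm E\phi_\theta(A_i)^2\le\min\{b^4,(d+2)pb^2\}.$$
Hence (F3) and (S.1) give
$$\mathrm E\sup_R|\mathrm{tr}\{P_R(\bar A-\mathrm E\bar A)\}|\le C\Big\{\sqrt{\frac{pm\,b^2\log^2n}{n}}+\frac{m\,b^2\log^2n}{n}\Big\}\le C\varepsilon\sqrt N .$$
The last inequality uses $m\le\sqrt N$. Replacing $\mathrm E\bar A$ with $\Pi_W$ costs at most $2\tau$, which proves (S.9).

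**Step 4: conclusion.** Given $\mathcal F$, the projection $\Pi$ is fixed, and the vectors $\Pi a_i$ are independent and centered with total covariance $\Pi\bar A\Pi$. Recall that $N\le(d+2)^2r$. By Step 3, there are $\eta_n\to0$ and events $\mathcal G\in\mathcal F$, with $\Pr(\mathcal G)\to1$, on which Lemma 2 applies conditionally with $\eta=\eta_n$.

The vector $v=1(\mathcal G)\Pi\sum a_i$ is independent of the blocks and satisfies (S.6). By (S.8), (S.4), and Lemma 1,
$$T_d\le|v|^2+o_P(\sqrt r).$$
Fix $t>0$, and apply Lemma 2 to the translates of a smooth increasing step of width $t$. Since $\chi^2_{r'}$ is stochastically no larger than $\chi^2_r$ for $r'\le r$, we obtain
$$\Pr(T_d>x)\le\Pr(\chi_r^2>x-2t\sqrt r)+o(1)$$
uniformly in $x$. The theorem follows from (S.7) on letting $t\downarrow0$. $\square$

### S4. Proof of Theorem 2

Here $\Psi$ is invertible, so $N\le\zeta_s^2\le n$ for large $n$. When $\hat\Psi_0$ is invertible, the procedure is equivariant under invertible affine maps of $\mathbf X$ and $\mathbf f$. We may thus standardize both. Then $|\cdot|$ is uniformly equivalent to the Frobenius norm, and $M=\mathrm{diag}(1,\xi)$. Put
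$$S=\sqrt{n_2}(\bar M-M),\qquad\hat h=\sqrt{n_2}(\hat M-M),\qquad F(h)=\langle S-h,V(S-h)\rangle .$$
Thus $T_d=F(\hat h)$ and $\mathrm ESS^*=I-MM^*\preceq I$. By Lemma 1, we may work on the event $I/2\preceq V\preceq2I$.

**A bound over matrices of low rank.** Let $L$ be an operator independent of the main sample, with $\|L\|\le2$. We claim that
$$\sup\{|\langle LS,h\rangle|:\mathrm{rank}(h)\le2d+2,\ |h|\le1\}=O_P(\sqrt{\ell_n}).\tag{S.10}$$
Condition on $L$, and use (S.3) with $y_i=g_i$ and trivial $\mathcal F_i$. Write $\langle La_i,h\rangle=\mathrm{tr}(Y_i^Th)$. The matrices $Y_i$ are independent and centered, with $\|Y_i\|\le Cb/\sqrt n$ and $\mathrm{Cov}\{\mathrm{vec}(Y_i)\}\preceq CI/n$. So (F1) applies with $\sigma^2=C(p+m)$, and gives
$$\Big\|\sum Y_i\Big\|=O_P(\sqrt{\ell_n}+b\log n/\sqrt n)=O_P(\sqrt{\ell_n}).$$
The matrices $h$ in (S.10) have bounded nuclear norm. Together with (S.4), this proves the claim.

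**Parts 1 and 3.** Let $B_0$ attain $\Delta$, and put $h_0=\sqrt{n_2}(B_0-M)$. Then $|h_0|\le|\hat h|$, and $\hat h-h_0$ has rank at most $2d+2$. Since $h_0$ is not random, $\langle VS,h_0\rangle=O_P(1)|h_0|$. By (S.10), $|\langle VS,\hat h\rangle|\le O_P(\sqrt{\ell_n})|\hat h|$. Consequently,
$$T_d\ge\langle S,VS\rangle+|\hat h|^2/4-O_P(\ell_n).\tag{S.11}$$

If $\mathrm{rank}(\xi)\le d$, then $T_d\le F(0)=\langle S,VS\rangle$, and so $|\hat h|^2=O_P(\ell_n)$. Under the additional assumptions of part 1, this gives $\|\hat K-\xi\|=o_P(\rho)$. The matrix $\hat K$ has rank at most $d$, and $\rho$ is the $d$th singular value of $\xi$. Hence the largest angle between their column spaces tends to zero.

By (S.1) and (S.2), the main-sample average of $gg^*$ is $I+o_P(1)$ in operator norm. Restricting this statement to the first column of $g$ gives $\|\hat\Sigma-I\|=o_P(1)$. Part 1 follows.

For part 3, let $S'=\sum a_i$ be the truncation of $S$ used above. Since $\mathrm E|S|^2\ge N-1$, (S.4) gives $\mathrm E|S'|^2\ge N-C\sqrt N$. Also,
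$$\mathrm{Var}(|S'|^2)\le\sum\mathrm E|a_i|^4+2N\le CN .$$
Lemma 1 now gives $\langle S,VS\rangle\ge N-O_P(\sqrt N)$. Since $\sqrt N\le C\ell_n$, (S.11) implies
$$T_d\ge N+n_2\Delta^2/4-O_P(\ell_n).$$
The critical value is at most $N+O(\sqrt N)$, which proves part 3.

**Part 2.** Use singular vector coordinates in which $\sqrt{n_2}M=\mathrm{diag}(D,0)$. Here $D$ has order $d+1$ and smallest singular value $\sigma=\sqrt{n_2}\rho$. In these coordinates, $\mathcal T=\{h:h_{22}=0\}$, which has dimension $N-r\le C(p+m)$. The signal condition gives $\ell_n^{3/2}/\sigma=o(\sqrt N)$, and hence $\sqrt{\ell_n}=o(\sigma)$.

If $\|h\|\le\sigma/2$, then $\sqrt{n_2}M+h$ has rank at most $d+1$ exactly when
$$h_{22}=h_{21}(D+h_{11})^{-1}h_{12}.\tag{S.12}$$
Consider any random $h$ that satisfies (S.12) and $|h|=O_P(\sqrt{\ell_n})$. Let $h^\circ$ retain only its block $h_{22}$. Then $\mathrm{rank}(h^\circ)\le d+1$ and $|h^\circ|=O_P(\ell_n/\sigma)$. Thus both $\sqrt{\ell_n}|h^\circ|$ and $|h^\circ|^2$ are $o_P(\sqrt N)$.

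Put $v=(I-P)S$ and $w=PS-h$. Since $w+h^\circ\in\mathcal T$,
$$F(h)=\langle v,Vv\rangle+2\langle PVv,w+h^\circ\rangle-2\langle Vv,h^\circ\rangle+\langle w,Vw\rangle .$$
By (S.10) with $L=V(I-P)$, the third term is $o_P(\sqrt N)$. Since $PVv=P(V-I)v$,
$$\mathrm E(|PVv|^2\mid V)\le(N-r)\|V-I\|^2=o_P(\sqrt N).$$
It follows that
$$F(h)=\langle v,Vv\rangle+\langle w,Vw\rangle+o_P(N^{1/4})|w|+o_P(\sqrt N).\tag{S.13}$$

First choose $h$ to agree with $PS$ outside the last block, and define that block by (S.12). This is permitted because $|PS|=O_P(\sqrt{p+m})$. For this choice $w=-h^\circ$, so $T_d\le\langle v,Vv\rangle+o_P(\sqrt N)$. Next apply (S.13) to $\hat h$, which is permitted by part 1. Comparing the two results gives
$$|\hat h-PS|^2=o_P(\sqrt N),\qquad T_d=\langle v,Vv\rangle+o_P(\sqrt N).$$

Since $M\in\mathcal T$, the vectors $y_i=(I-P)g_i$ are centered. Their covariance is the projection $I-P$, which has rank $r$. Truncate them as in (S.3), with trivial $\mathcal F_i$. By (S.4) and Lemma 1, $T_d=|\sum a_i|^2+o_P(\sqrt r)$. By (S.5), Lemma 2 applies with $r'=r$ and $\eta\to0$. Smooth steps from above and below, together with (S.7), complete the proof. $\square$

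### S5. Proof of Theorem 3

It suffices to consider an arbitrary sequence in $\mathcal P$, and to prove the claim along a subsequence. The statistic is invariant under invertible affine maps of $\mathbf X$ and $\mathbf f$. We may therefore assume that $\boldsymbol\epsilon=\mathbf e$ and $\mathbf X=\mathbf Z=(\mathbf U^T,\mathbf W^T)^T$, where $\mathbf U=\beta^T\mathbf X$.

By (L), $\mathrm E(\mathbf W\mid\mathbf Y,\mathbf U)$ is affine in $\mathbf U$. It must vanish, because $\mathbf W$ is centered and uncorrelated with $\mathbf U$. Hence the last $p-d$ rows of $\xi$ are zero, and $\boldsymbol\epsilon$ is a function of $(\mathbf Y,\mathbf U)$. It follows that $\mathrm E(\boldsymbol\epsilon\boldsymbol\epsilon^T\otimes\mathbf U\mathbf W^T)=0$.

Pass to a subsequence along which $\mathrm E(\boldsymbol\epsilon\boldsymbol\epsilon^T\otimes\mathbf Z\mathbf Z^T)\to\Gamma\succ0$. Uniform integrability gives the weak law for all monomials of degree at most four in $(\mathbf Z,\boldsymbol\epsilon)$, and the Lindeberg condition for $\mathbf Z\boldsymbol\epsilon^T$. Therefore $\sqrt n(\hat\xi-\xi)$ converges in distribution to a matrix $G$ with $\mathrm{vec}(G)\sim N(0,\Gamma)$. The identity
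$$\hat{\boldsymbol\epsilon}_i=\boldsymbol\epsilon_i-\bar{\boldsymbol\epsilon}-(\hat\xi-\xi)^T(\mathbf z_i-\bar{\mathbf z})$$
also gives $\hat\Gamma\to\Gamma$ in probability. The first $d$ rows of $G$ are independent of the others.

By the Skorokhod representation, take these convergences to be almost sure. Let $Q_n$ be the squared $\Gamma^{-1}$-distance from $\sqrt n\xi+G$ to the matrices of rank at most $d$. Distance to a set is 1-Lipschitz, and $Q_n\le\mathrm{vec}(G)^T\Gamma^{-1}\mathrm{vec}(G)$. Hence $n\hat F_d=Q_n+o_P(1)$.

Condition on the first $d$ rows of $\sqrt n\xi+G$, and choose a $d$-dimensional space that contains them. Keep these rows. Project the remaining block, in its inverse covariance metric, onto the blocks whose rows lie in the chosen space. The resulting matrix has rank at most $d$.

The remaining block is centered normal of dimension $2m(p-d)$, and we have projected onto a subspace of dimension $d(p-d)$. The squared residual is therefore exactly $\chi^2_r$, and it bounds $Q_n$ for every $n$. Continuity of the $\chi_r^2$ distribution finishes the proof. $\square$

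### S6. Proof of Proposition 1

**A family of matrices.** For $t>0$ and $u\in\mathbb R^7$, define a matrix $\mu$ of rank one and a linear map $\Lambda_t$ by
$$\mu+\Lambda_tu=\begin{pmatrix}1&0&u_1&0\\0&t^{-2}u_3+t^{-3}u_4&u_1+u_3&u_5\\u_2&u_2+u_3&t^2u_3+tu_7&u_6\end{pmatrix}.$$
The coefficient of each $u_j$ has rank one. Its row space is spanned by one of
$$e_2,\qquad e_3,\qquad e_2+t^2e_3,\qquad e_1+e_2,\qquad e_4,\tag{S.14}$$
where the $e_j$ are the coordinate vectors of $\mathbb R^4$. The set $\mathcal Z_t$ on which $\mu+\Lambda_tu$ has rank one is given by
$$u_2=u_1,\qquad u_3=-u_1,\qquad u_4=tu_1,\qquad u_5=u_6=0,\qquad tu_7=u_1^2+t^2u_1 .$$
As $t\downarrow0$, every limit of points of $\mathcal Z_t$ lies on the ray $\{u_1=\cdots=u_6=0,\ u_7\ge0\}$. Since $0\in\mathcal Z_t$, the points of $\mathcal Z_t$ nearest to a given $z$ remain bounded. Therefore
$$\liminf_{t\downarrow0}\mathrm{dist}^2(z,\mathcal Z_t)\ge z_1^2+\cdots+z_6^2+\min(z_7,0)^2.$$
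For standard normal $z$, the right side is an equal mixture of $\chi_6^2$ and $\chi_7^2$. By Fatou's lemma, we can fix $t$ so that $\Pr\{\mathrm{dist}^2(z,\mathcal Z_t)>x\}$ is at least the tail probability of this mixture minus $\eta/2$.

**The response.** By Kronecker's theorem, $\mathbf f(\mathbb R)$ is dense in the product of two unit circles. Its convex hull thus contains the product of the two open discs. Choose $y_1,y_2,y_3$ with distinct images on each circle. The centroid of their feature vectors is interior to the convex hull. It is therefore the mean of $\mathbf f$ under some finitely supported distribution with invertible $\mathrm{Cov}(\mathbf f)$. Let $Y$ follow the equal mixture of that distribution and the uniform distribution on $\{y_1,y_2,y_3\}$.

Write $\mathbf f_0=\mathbf f-\mathrm E\mathbf f$. The three vectors $\mathbf f_0(y_j)$ sum to zero and span a plane, and two more support points complete a basis. An invertible linear map of $\mathbf f$ does not change the statistic. After such a map, these five vectors are nonzero multiples of those in (S.14). We can consequently choose positive semidefinite $3\times3$ matrices $\Omega(y)$ such that
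$$\mathrm E\{\mathbf f_0\mathbf f_0^T\otimes\Omega(Y)\}=\mathrm{Cov}\{\mathrm{vec}(\Lambda_tz)\}.$$

**The predictor.** For $\lambda>0$, let
$$\mathbf X\mid Y\sim N\big(n^{-1/2}\mu\,\mathrm{Cov}(\mathbf f)^{-1}\mathbf f_0,\ \Omega(Y)+\lambda^2I_3\big).$$
Then $\mathrm{Cov}(\mathbf X,\mathbf f)=\mu/\sqrt n$, so $\mathrm{rank}(\xi)=1$. The moment and eigenvalue assumptions of Theorem 3 hold for large $n$.

Multiply $\hat\xi$ by $\hat\Sigma$, and transform $\hat\Gamma$ accordingly. This leaves the statistic unchanged. Put $\Gamma_1=\mathrm{Cov}(\mathbf f)\otimes I_3$, and identify matrices with their vectorizations. Then $\sqrt n\hat\Sigma\hat\xi$ converges in distribution to $N(\mu,\Lambda_t\Lambda_t^T+\lambda^2\Gamma_1)$, and the transformed $\hat\Gamma$ converges to this covariance matrix. Hence $n\hat F_1$ converges in distribution to the squared Euclidean distance from a standard normal $(z,z')\in\mathbb R^7\times\mathbb R^{12}$ to
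$$\{(u,u'):\mathrm{rank}(\mu+\Lambda_tu+\lambda\Gamma_1^{1/2}u')\le1\}.$$
This set contains the origin, and its limit points as $\lambda\downarrow0$ have $u\in\mathcal Z_t$. The lower limit of the squared distance is thus at least $\mathrm{dist}^2(z,\mathcal Z_t)$. By Fatou's lemma, a sufficiently small fixed $\lambda$ loses at most another $\eta/2$. The portmanteau theorem completes the proof. $\square$
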